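\documentclass[11pt]{article}

\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem*{theorem*}{Theorem}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ind}[1]{\mathbf{1}_{#1}}
\newcommand{\fp}{f^*_{\mathrm{pool}}}
\newcommand{\fd}{f^*_{\mathrm{DI}}}
\newcommand{\ff}{f^*_{\mathrm{full}}}
\newcommand{\Rp}{R^*_{\mathrm{pool}}}
\newcommand{\Rd}{R^*_{\mathrm{DI}}}
\newcommand{\Rf}{R^*_{\mathrm{full}}}

\title{\textbf{A Two-Point Proof of the Gain Under Posterior Drift}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In domain generalization (DG), a classifier may be shown metadata about the
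domain on which it is tested. Zhu, Deng, Shi, Gangrade and Scott proved that
under posterior drift, with margin $\gamma$ and disagreement probability
$\epsilon$, this metadata lowers the Bayes risk by at least $\gamma\epsilon/2$.

We derive their theorem from the definitions, using one pointwise inequality and
one expectation. The argument does not use the independence of the two metadata
draws, on which the original computation rests, and it extends to margins that
vary from point to point. Separately, we find the exact smallest gain, which
shows that the constant $1/2$ is best possible.
\end{abstract}

\section{Introduction}

Domain generalization (DG) asks a learner trained on several distributions, or
domains, to predict well on a further one whose labels it has never seen.
Since \citet{blanchard2011}, one approach has been to give the classifier a
description $M$ of the test domain along with the feature vector $X$.

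\citet{zhu2025} measure what such \emph{metadata} is worth. Their main guarantee
(their Theorem~2) concerns \emph{posterior drift}. In this regime the best label
given $(X,M)$ leads every other label by at least $\gamma$, and redrawing $M$
given $X$ changes the best label with probability at least $\epsilon$. Ignoring
$M$ then costs at least $\gamma\epsilon/2$ in Bayes risk. Their proof first
establishes a general risk bound (their Theorem~1), and then estimates a
quadratic function of the conditional class probabilities of the best label.

A shorter route is to charge the classifier for two metadata values at once. A
classifier that ignores metadata gives the same answer for both. When their best
labels differ, that answer misses at least one of them, so the two regrets add
up to at least $\gamma$. This happens with probability at least $\epsilon$, and
each regret has mean equal to the risk gap. Twice the gap is therefore at least
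$\gamma\epsilon$.

This paper contains the following:
\begin{itemize}
  \item A proof of the posterior drift theorem at full strength, consisting of
  the argument just given and relying on no other result
  (Theorem~\ref{thm:main}, proved in Appendix~\ref{app:main}).
  \item An extension, by the same argument, to dependent draws and non-uniform
  margins (Proposition~\ref{prop:pair}).
  \item As a complement, the exact value of the infimum that the theorem bounds
  (Theorem~\ref{thm:exact}).
\end{itemize}

\section{Literature Review}
\label{sec:lit}

The only earlier proof of the theorem that we know is that of
\citet[Appendices C.2 and C.3]{zhu2025}. It begins by bounding the risk gap below
by $\gamma$ times the probability that the Bayes classifiers with and without
metadata disagree. It then fixes $x$ and introduces the conditional probability
$\pi_k(x)$ that the classifier with metadata outputs $k$. By independence, two
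draws of the metadata give different outputs with probability
$1-\sum_k\pi_k(x)^2$. The proof ends by integrating over $x$ the estimate
\begin{equation}
\label{eq:old}
  1-\sum_k\pi_k^2\;\le\;1-\pi_{k_0}^2\;=\;(1+\pi_{k_0})(1-\pi_{k_0})
  \;\le\;2(1-\pi_{k_0}),
\end{equation}
where $k_0$ is the Bayes prediction without metadata. This is the inequality
behind the factor of two in the nearest neighbor bound of \citet{cover1967}.
Citing that bound would shorten the text, but the computation would remain inside
the citation. Our proof does not perform it.

The ideas that we use instead are classical, and our contribution is to apply
them to this theorem.
\begin{itemize}
  \item Adding the losses of one decision under two incompatible hypotheses is
  the basic step of Le Cam's two-point method \citep{lecam1973,yu1997}. In domain
  adaptation, a related role is played by the triangle inequality for
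  classification error \citep{bendavid2010,zhao2019}.
  \item Writing an excess risk as an expected pointwise regret, and bounding the
  regret by a margin, is standard; see, e.g., \citet{massart2006}. The proof of
  \citet{zhu2025} also starts this way.
\end{itemize}
Among recent results, the nearest in spirit is \citet[Proposition~3]{zhang2026}.
For two fixed sets of states that favor different actions by a margin, they bound
the conditional regret of a policy that sees only a summary of the state. Their
bound is the margin times the smaller of the conditional probabilities of the two
sets, whereas ours is in terms of a random pair.

The complementary Theorem~\ref{thm:exact} rests on the sharp multiclass
inequality of \citet{cover1967}; see \citet[Proposition~9]{germain2015} for a
binary counterpart for ensembles. We reprove the form we need using simplex
coding \citep{mroueh2012}.

\section{Statistical Framework}

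We adopt the model and notation of \citet{zhu2025}. A feature vector $X$, a label
$Y$, metadata $M$ and an unobserved domain $D$ have joint law $P_{XYMD}$, with
\begin{equation}
\label{eq:ci}
  P_{XY\mid D,M}=P_{XY\mid D}.
\end{equation}
We need \eqref{eq:ci} only for inequality \eqref{eq:full} below. The label set is
$\{1,\dots,K\}$ with $K\ge2$. Except in Theorem~\ref{thm:exact}, it may also be
countably infinite. Classifiers are measurable, and ties in an $\arg\max$ are
broken by any fixed measurable rule. We fix a version of the posterior
\[
  \eta_k(x,m):=\P(Y=k\mid X=x,M=m).
\]

\section{Three Bayes Risks}

The risk of a classifier is the probability that its output differs from $Y$.
The smallest achievable risk depends on what the classifier sees.

\medskip\noindent\textbf{Features Only:}\quad
The Bayes classifier is $\fp(x)=\arg\max_k\P(Y=k\mid X=x)$, and its risk is $\Rp$.

\medskip\noindent\textbf{Features and Metadata:}\quad
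The domain-informed Bayes classifier is $\fd(x,m)=\arg\max_k\eta_k(x,m)$, and its
risk is $\Rd$.

\medskip\noindent\textbf{Features and Domain:}\quad
The Bayes classifier is $\ff(x,d)=\arg\max_k\P(Y=k\mid X=x,D=d)$, and its risk is
$\Rf$.

\section{Comparing the Risks}

Our object of study is the gain $\Rp-\Rd$. The two definitions below are those of
\citet{zhu2025}.

\begin{definition}[Margin]
The margin at $(x,m)$ is the lead of the best label over the runner-up:
\[
  \gamma(x,m):=\max_k\eta_k(x,m)-\max_{k\ne\fd(x,m)}\eta_k(x,m).
\]
\end{definition}

\begin{definition}[Posterior Drift]
Given $X$, let $M$ and $M'$ be independent draws from $P_{M\mid X}$. For
$\gamma,\epsilon>0$, the class $\Pi(\gamma,\epsilon)$ consists of the laws
$P_{XYMD}$ for which
\[
  \gamma(x,m)\ge\gamma\ \text{ for all }x,m,
  \qquad\text{and}\qquad
  \P\bigl(\fd(X,M)\ne\fd(X,M')\bigr)\ge\epsilon .
\]
\end{definition}

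\subsection{The Gain Under Posterior Drift}

\begin{theorem}[{\citealp[Theorem~2]{zhu2025}}]
\label{thm:main}
\[
  \inf_{P_{XYMD}\in\Pi(\gamma,\epsilon)}\bigl[\Rp-\Rd\bigr]
  \;\ge\;\frac{\gamma\epsilon}{2}.
\]
\end{theorem}

The proof, four sentences long, is in Appendix~\ref{app:main}. It explains the
factor $2$ as the number of draws being charged. It shares with the original
proof the identity between the risk gap and an expected regret.
Table~\ref{tab:compare} compares what the two proofs need after that point.

\begin{table}[h]
\centering
\caption{Ingredients of the two proofs of Theorem~\ref{thm:main}.}
\label{tab:compare}
\begin{tabular}{@{}lcc@{}}
\toprule
\textbf{Ingredient} & \textbf{Original} & \textbf{Appendix~\ref{app:main}}\\
\midrule
Intermediate bound through $\P(\fp\ne\fd)$      & yes & no\\
Conditional class probabilities $\pi_k(x)$      & yes & no\\
Independence of $M$ and $M'$ given $X$          & yes & no\\
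Quadratic estimate \eqref{eq:old}               & yes & no\\
One label cannot equal two different labels     & no  & yes\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Dependent Draws and Varying Margins}

The proof asks of $M'$ only that $(X,M')$ and $(X,M)$ have the same law, and it
consults the margin only at the two points being compared. It therefore gives a
more general statement.

\begin{proposition}[Pairwise Bound]
\label{prop:pair}
For any law of $(X,Y,M)$, and any $M'$ such that $(X,M')$ is distributed as
$(X,M)$,
\[
  \Rp-\Rd\;\ge\;\frac12\,
  \E\Bigl[\min\{\gamma(X,M),\gamma(X,M')\}\,\ind{\fd(X,M)\ne\fd(X,M')}\Bigr].
\]
\end{proposition}

See Appendix~\ref{app:pair} for the proof. The result covers, for instance, two
annotators drawn from a panel without replacement. A dependent pair can give a
strictly better bound than an independent one.

\begin{example}
Let $X$ be constant, $K=2$, $M$ uniform on $\{1,2\}$, and
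$\P(Y=M\mid M)=(1+\gamma)/2$ with $0<\gamma\le1$. Then $\Rp=1/2$ and
$\Rd=(1-\gamma)/2$. Independent draws disagree with probability $1/2$, so
Theorem~\ref{thm:main} certifies a gain of $\gamma/4$.
Proposition~\ref{prop:pair} with $M'=3-M$ certifies $\gamma/2$, the true gain.
\end{example}

\subsection{Two-Sided Bounds}

Theorem~\ref{thm:main} no longer depends on the general risk bounds of
\citet{zhu2025}. We include them for completeness and for use in the next
subsection. Let $\widetilde\gamma(x,d)$ be the margin of the posterior
$\P(Y=\cdot\mid X=x,D=d)$.

\begin{proposition}[{\citealp[Theorems~1 and~3]{zhu2025}}]
\label{prop:sandwich}
For any law of $(X,Y,M)$,
\begin{equation}
\label{eq:sandwich}
  \E\bigl[\gamma(X,M)\,\ind{\fp(X)\ne\fd(X,M)}\bigr]
  \le\Rp-\Rd\le\P\bigl(\fp(X)\ne\fd(X,M)\bigr).
\end{equation}
Under \eqref{eq:ci}, also
\begin{equation}
\label{eq:full}
  \E\bigl[\widetilde\gamma(X,D)\,\ind{\fd(X,M)\ne\ff(X,D)}\bigr]
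  \le\Rd-\Rf\le\P\bigl(\fd(X,M)\ne\ff(X,D)\bigr).
\end{equation}
\end{proposition}

The proof is in Appendix~\ref{app:sandwich}. For \eqref{eq:sandwich} it is the
original argument in condensed form, and we claim no novelty for it. Inequality
\eqref{eq:full} is a special case of \eqref{eq:sandwich}, so it needs no separate
calculation.

\subsection{Can the Constant Be Improved?}

Since Theorem~\ref{thm:main} does not need independence, it is natural to ask
what independence adds. The answer is a correction of second order in $\epsilon$.

\begin{theorem}[Exact Smallest Gain]
\label{thm:exact}
Let $K<\infty$ and $\kappa:=K/(K-1)$, and suppose the metadata space has at least
$K$ points. For $0<\gamma\le1$ and $0<\epsilon\le1/\kappa$,
\[
  \min_{P_{XYMD}\in\Pi(\gamma,\epsilon)}\bigl[\Rp-\Rd\bigr]
  =\frac{\gamma\epsilon}{1+\sqrt{1-\kappa\epsilon}} .
\]
If $\gamma>1$ or $\epsilon>1/\kappa$, the class is empty.
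\end{theorem}

The proof is in Appendix~\ref{app:exact}. As $\epsilon\to0$ the denominator tends
to $2$. Hence for no $K$ can the $1/2$ in Theorem~\ref{thm:main} be replaced by a
larger constant.

\section{Conclusions}

The gain from metadata under posterior drift follows from the fact that one
prediction cannot be the best for two metadata values whose best labels differ.
Using this fact before taking expectations removes the quadratic estimate from
the proof, together with the need for independent draws. Independence and the
number of classes enter only when one asks for the exact smallest gain.

\begin{thebibliography}{11}

\bibitem[Ben-David et~al.(2010)]{bendavid2010}
S.~Ben-David, J.~Blitzer, K.~Crammer, A.~Kulesza, F.~Pereira, and J.~W. Vaughan.
A theory of learning from different domains.
\emph{Machine Learning}, 79:151--175, 2010.

\bibitem[Blanchard et~al.(2011)]{blanchard2011}
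G.~Blanchard, G.~Lee, and C.~Scott.
Generalizing from several related classification tasks to a new unlabeled sample.
In \emph{Advances in Neural Information Processing Systems}, 2011.

\bibitem[Cover and Hart(1967)]{cover1967}
T.~M. Cover and P.~E. Hart.
Nearest neighbor pattern classification.
\emph{IEEE Transactions on Information Theory}, 13(1):21--27, 1967.

\bibitem[Germain et~al.(2015)]{germain2015}
P.~Germain, A.~Lacasse, F.~Laviolette, M.~Marchand, and J.-F. Roy.
Risk bounds for the majority vote: From a PAC-Bayesian analysis to a learning
algorithm.
\emph{Journal of Machine Learning Research}, 16:787--860, 2015.

\bibitem[Le~Cam(1973)]{lecam1973}
L.~Le~Cam.
Convergence of estimates under dimensionality restrictions.
\emph{Annals of Statistics}, 1(1):38--53, 1973.

\bibitem[Massart and N\'ed\'elec(2006)]{massart2006}
P.~Massart and \'E.~N\'ed\'elec.
Risk bounds for statistical learning.
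\emph{Annals of Statistics}, 34(5):2326--2366, 2006.

\bibitem[Mroueh et~al.(2012)]{mroueh2012}
Y.~Mroueh, T.~Poggio, L.~Rosasco, and J.-J. Slotine.
Multiclass learning with simplex coding.
In \emph{Advances in Neural Information Processing Systems}, 2012.

\bibitem[Yu(1997)]{yu1997}
B.~Yu.
Assouad, Fano, and Le Cam.
In \emph{Festschrift for Lucien Le Cam}, pages 423--435. Springer, 1997.

\bibitem[Zhang et~al.(2026)]{zhang2026}
C.~Zhang, Z.~Wan, X.~Yu, J.~Wu, Q.~Wen, P.~Zhou, W.~Zhao, and I.~Tsang.
Calibration is not control: Intervention value for LLM-agent oversight.
arXiv:2606.21399, 2026.

\bibitem[Zhao et~al.(2019)]{zhao2019}
H.~Zhao, R.~Tachet des Combes, K.~Zhang, and G.~J. Gordon.
On learning invariant representation for domain adaptation.
arXiv:1901.09453, 2019.

\bibitem[Zhu et~al.(2025)]{zhu2025}
Y.~Zhu, N.~Deng, N.~Shi, A.~Gangrade, and C.~Scott.
Domain generalization under posterior drift.
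arXiv:2510.04441, 2025.

\end{thebibliography}

\appendix

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\begin{theorem*}
Every law in $\Pi(\gamma,\epsilon)$ satisfies $\Rp-\Rd\ge\gamma\epsilon/2$.
\end{theorem*}

\begin{proof}
Define the regret
\[
  \Delta(x,m):=\max_k\eta_k(x,m)-\eta_{\fp(x)}(x,m)\;\ge\;0 .
\]
Given $(X,M)$, the two terms of $\Delta(X,M)$ are the probabilities that $\fd$
and $\fp$ predict $Y$ correctly, so $\E\,\Delta(X,M)=\Rp-\Rd$.
If $\fd(x,m)\ne\fd(x,m')$, then $\fp(x)$ differs from at least one of these two
labels, and the margin condition gives $\Delta(x,m)+\Delta(x,m')\ge\gamma$.
Since $(X,M')$ has the same law as $(X,M)$,
\[
  2\bigl(\Rp-\Rd\bigr)=\E\bigl[\Delta(X,M)+\Delta(X,M')\bigr]
  \ge\gamma\,\P\bigl(\fd(X,M)\ne\fd(X,M')\bigr)\ge\gamma\epsilon .
  \qedhere
\]
\end{proof}

The remaining proofs reuse $\Delta$ and the identity $\E\,\Delta(X,M)=\Rp-\Rd$,
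which holds for every law of $(X,Y,M)$.

\subsection{Proof of Proposition~\ref{prop:pair}}
\label{app:pair}

\begin{proof}
If $\fd(x,m)\ne\fd(x,m')$, then $\fp(x)$ differs from one of them, so
$\Delta(x,m)\ge\gamma(x,m)$ or $\Delta(x,m')\ge\gamma(x,m')$. As $\Delta\ge0$, for
all $x,m,m'$ we have
\[
  \Delta(x,m)+\Delta(x,m')
  \ge\min\{\gamma(x,m),\gamma(x,m')\}\,\ind{\fd(x,m)\ne\fd(x,m')} .
\]
At $(X,M,M')$, the left side has expectation $2(\Rp-\Rd)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sandwich}}
\label{app:sandwich}

\begin{proof}
The regret $\Delta(x,m)$ is zero when $\fp(x)=\fd(x,m)$, and lies in
$[\gamma(x,m),1]$ otherwise. Taking expectations gives \eqref{eq:sandwich}.

Now apply \eqref{eq:sandwich} with $(X,M)$ as the feature vector and $D$ as the
metadata. The Bayes classifier that sees only the features is then $\fd$. By
\eqref{eq:ci}, $\P(Y=k\mid X,M,D)=\P(Y=k\mid X,D)$, so the informed Bayes
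classifier is $\ff$ and its margin is $\widetilde\gamma$. This gives
\eqref{eq:full}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}
\label{app:exact}

\begin{proof}
\emph{Lower bound.}
Take a law in $\Pi(\gamma,\epsilon)$. Margins are at most $1$, so $\gamma\le1$.
Write $G=\fp(X)$, $Z=\fd(X,M)$ and $Z'=\fd(X,M')$. With $e_1,\dots,e_K$ the
standard basis of $\mathbb{R}^K$, let
$v_k=\sqrt\kappa\,\bigl(e_k-\frac1K\sum_je_j\bigr)$. These are unit vectors with
$\langle v_j,v_k\rangle=1-\kappa\ind{j\ne k}$. Put $U=\E[v_Z\mid X]$. Since $Z$
and $Z'$ are i.i.d.\ given $X$,
\[
  \E\|U\|^2=\E\langle v_Z,v_{Z'}\rangle=1-\kappa\,\P(Z\ne Z')\le1-\kappa\epsilon .
\]
In particular $\epsilon\le1/\kappa$, which settles the claim about emptiness. As
$G$ is a function of $X$, the Cauchy--Schwarz inequality gives
\[
  1-\kappa\,\P(G\ne Z)=\E\langle v_G,U\rangle
  \le\bigl(\E\|U\|^2\bigr)^{1/2}\le\sqrt{1-\kappa\epsilon}.
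\]
Therefore
\[
  \P(G\ne Z)\;\ge\;t:=\frac{1-\sqrt{1-\kappa\epsilon}}{\kappa}
  =\frac{\epsilon}{1+\sqrt{1-\kappa\epsilon}},
\]
and \eqref{eq:sandwich} yields $\Rp-\Rd\ge\gamma t$.

\emph{Attainment.}
Let $X$ be constant. Let $M$ equal $1$ with probability $1-t$, and each of
$2,\dots,K$ with probability $t/(K-1)$. Set
\[
  \eta_k(x,m)=\frac{1-\gamma}{K}+\gamma\,\ind{k=m},
\]
and give any unused metadata value the same posterior as $m=1$. Let $D$ be the
law of $(X,Y)$ given $M$. Then $D$ and $M$ determine each other, so \eqref{eq:ci}
holds. Every margin equals $\gamma$, we have $\fd(X,M)=M$, and
\[
  \P(M\ne M')=1-(1-t)^2-\frac{t^2}{K-1}=\frac{1-(1-\kappa t)^2}{\kappa}=\epsilon .
\]
The law thus belongs to $\Pi(\gamma,\epsilon)$. Always predicting the label $1$
has risk $\Rd+\gamma\,\P(M\ne1)=\Rd+\gamma t$. Hence $\Rp-\Rd\le\gamma t$, which
matches the lower bound.
\end{proof}

\end{document}
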